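\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\dset}{\mathfrak{D}}
\newcommand{\dsetplus}{\mathfrak{D}^{+}}
\newcommand{\chisq}{\chi^2_{\kappa}}
\newcommand{\Norm}[1]{\lVert#1\rVert}
\newcommand{\Inner}[2]{\langle#1,#2\rangle}
\newcommand{\ketbra}[2]{\lvert#1\rangle\langle#2\rvert}

\title{A short proof of the Cao--Lu tensorization theorem\\ for quantum chi-square divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

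\begin{document}
\maketitle

\begin{abstract}
The strong data processing inequality (SDPI) constant measures how much a channel contracts the divergence from a fixed reference state. For full-rank product reference states with full-rank outputs, Cao and Lu proved that the SDPI constant of the quantum $\chisq$ divergence tensorizes in two cases: for arbitrary channels when $\kappa=\kappa_{1/2}$, and for quantum-classical channels when $\kappa\ge\kappa_{1/2}$. We prove both cases by one short argument, a quantum form of the classical proof by conditioning. It uses only the Pythagorean theorem, a block expansion of the divergence and the ordinary data processing inequality. In the second case, the argument removes the condition $\kappa\ge\kappa_{1/2}$ and allows one of the channels to be arbitrary. One more line replaces quantum-classical channels by entanglement-breaking channels.
\end{abstract}

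\section{Introduction}

The quantum $\chisq$ divergences \cite{temme} are indexed by a set $\Kset$ of weight functions $\kappa$; the definitions are recalled in \S\ref{subsec::def}. Each of them satisfies the data processing inequality (DPI), which says that a quantum channel cannot increase the divergence between two states. The strong data processing inequality (SDPI) quantifies the decrease. For a channel $\E$ and a state $\sigma$ such that $\sigma$ and $\E(\sigma)$ have full rank, the \emph{SDPI constant} $\eta_{\chisq}(\E,\sigma)$ is the least $\eta\ge0$ such that
\begin{equation}\label{eqn::sdpi}
\chisq\bigl(\E(\rho)\,\|\,\E(\sigma)\bigr)\le \eta\,\chisq(\rho\,\|\,\sigma)\qquad\text{for all states }\rho .
\end{equation}
This constant is said to \emph{tensorize} if its value for a product of channels, at a product reference state, is the largest of its values for the factors.

Cao and Lu \cite[Thm.~1]{caolu} established tensorization for $\kappa_{1/2}(x)=x^{-1/2}$ and arbitrary channels, and for $\kappa\ge\kappa_{1/2}$ when every channel is quantum-classical (QC). We give a short proof of the following statement, which contains theirs.

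\begin{theorem}\label{thm::main}
Let $\kappa\in\Kset$. For $1\le j\le N$, let $\E_j$ be a quantum channel between finite-dimensional systems, and let $\sigma_j$ be an input state such that $\sigma_j$ and $\E_j(\sigma_j)$ have full rank. Suppose that
\begin{enumerate}[(i)]
\item $\kappa=\kappa_{1/2}$, or
\item all of the channels $\E_j$, with at most one exception, are QC channels.
\end{enumerate}
Then
\begin{equation}\label{eqn::main}
\eta_{\chisq}(\E_1\otimes\cdots\otimes\E_N,\ \sigma_1\otimes\cdots\otimes\sigma_N)=\max_{1\le j\le N}\eta_{\chisq}(\E_j,\sigma_j).
\end{equation}
\end{theorem}

\begin{remark}
Two exceptions cannot be allowed in (ii). Cao \cite[Prop.~2]{cao} has shown that \eqref{eqn::main} can fail for two amplitude-damping channels when $\kappa(x)=(1+x)/(2x)$.
\end{remark}

The proof in \cite{caolu} is spectral. It identifies the SDPI constant with a second eigenvalue (Lemma~10 there) and obtains case (i) by diagonalizing a tensor product. For QC channels, it isolates the part of the input that is traceless in both factors (Lemma~15). It then compares $\kappa$ with $\kappa_{1/2}$ on that part (Lemma~14), applies the eigenvalue bounds from case (i), and returns to $\kappa$ through an inequality obtained from the Petz recovery map and the DPI (Lemma~12).

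Our proof keeps $\kappa$ fixed and diagonalizes no superoperator built from the channels. We split a traceless input into two orthogonal parts, $A_1\otimes\sigma_2$ and a remainder $B$ with $\tr_2B=0$. The first part is contracted by $\E_1$. After $\E_1$ has acted on the remainder, the result is a block matrix with traceless blocks, and $\E_2$ contracts each block. Either hypothesis of the theorem ensures that the squared norm is a weighted sum over these blocks.

\subsection*{Related work and sources of the argument}

Classical tensorization goes back to Witsenhausen \cite{witsenhausen} for the maximal correlation. Our argument follows the classical strategy of separating a marginal term from a conditional term by a chain rule; see \cite{anantharam} and \cite[Thm.~III.9]{raginsky}. For the quantum relative entropy, tensorization is known for SDPI constants that allow a reference system \cite{gaorouze,hgnw} and for some special channels \cite{hrs,hgnw}. The observation that a \emph{classical} reference system does not affect contraction appears in \cite[Lemma~2.1]{hrs} and \cite[App.~A]{hgnw}, and our treatment of QC channels rests on the same principle. George and Tomamichel \cite{gt} relate the case $\kappa_{1/2}$ to the tensorization of a quantum maximal correlation.

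The orthogonality that we use, and the multiplicativity of the inner product for $\kappa_{1/2}$, are already in \cite[Lemma~7]{caolu}. We prove both below.

\subsection*{Contribution}
\begin{enumerate}[(i)]
\item We prove both cases of \cite[Thm.~1]{caolu} by a single estimate, \eqref{eqn::key} below. The only result quoted in the proof is the DPI, on which \cite{caolu} also relies.
\item For QC channels, the proof covers every $\kappa\in\Kset$ and permits one arbitrary factor. The same holds for entanglement-breaking channels (Corollary~\ref{cor::eb}). We have not found these extensions in the literature.
\end{enumerate}

Two elementary lemmas are given in \S\ref{sec::prelim}, and Theorem~\ref{thm::main} is proved in \S\ref{sec::proof}. Entanglement-breaking channels are treated in \S\ref{sec::eb}, and \S\ref{sec::conclusion} contains closing remarks.

\section{Preliminaries}\label{sec::prelim}

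\noindent{\bf Notations.} We write $\MM_n$ for the complex $n\times n$ matrices and $\dsetplus_n$ for the full-rank density matrices among them. A channel is a completely positive trace-preserving map $\MM_n\to\MM_m$. The identity channel is $\id$, and $\tr_2$ is the partial trace over the second factor. A \emph{QC channel} has the form
\begin{equation}\label{eqn::qc}
\E(X)=\sum_{i=1}^m\tr(F_iX)\,\ketbra{i}{i},
\end{equation}
where $\{F_i\}$ is a POVM and $\{\lvert i\rangle\}$ is an orthonormal basis of the output space.

\subsection{Quantum $\chisq$ divergences}\label{subsec::def}

The set $\Kset$ consists of the functions $\kappa:(0,\infty)\to(0,\infty)$ such that $-\kappa$ is operator monotone, $\kappa(1)=1$ and $\kappa(1/x)=x\kappa(x)$. Fix $\kappa\in\Kset$ and put $w(s,t):=\kappa(s/t)/t$. Then
\begin{equation}\label{eqn::w}
w(s,t)=w(t,s),\qquad w(cs,ct)=w(s,t)/c\quad(s,t,c>0).
\end{equation}
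For $\sigma=\sum_i s_i\ketbra{i}{i}\in\dsetplus_n$, define an inner product on $\MM_n$ by
\begin{equation}\label{eqn::inner}
\Inner{X}{Y}_\sigma:=\sum_{i,j}w(s_i,s_j)\,\overline{X_{ij}}\,Y_{ij},
\end{equation}
where the entries are taken in the basis $\{\lvert i\rangle\}$. This equals $\tr\bigl(X^\dagger\Omega^\kappa_\sigma(Y)\bigr)$, where $\Omega^\kappa_\sigma=R_\sigma^{-1}\kappa(L_\sigma R_\sigma^{-1})$ and $L_\sigma,R_\sigma$ denote left and right multiplication by $\sigma$. In particular, any orthonormal eigenbasis of $\sigma$ may be used. The divergence is
\[
\chisq(\rho\,\|\,\sigma):=\Norm{\rho-\sigma}_\sigma^2 .
\]

We use the DPI \cite{petz} in the following form; see also \cite[Thm.~II.14]{lesniewski} and \cite[Thm.~4]{temme}. For every channel $\E:\MM_n\to\MM_m$ and every $\sigma\in\dsetplus_n$ with $\E(\sigma)\in\dsetplus_m$,
\begin{equation}\label{eqn::dpi}
\eta_{\chisq}(\E,\sigma)\le1 .
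\end{equation}

\subsection{Basic properties of the norm}

The first lemma is a standard restatement of the definition \eqref{eqn::sdpi}.

\begin{lemma}\label{lem::traceless}
If $\sigma$ and $\E(\sigma)$ have full rank, then $\eta_{\chisq}(\E,\sigma)$ is the least $\eta\ge0$ such that $\Norm{\E(X)}^2_{\E(\sigma)}\le\eta\Norm{X}^2_\sigma$ for all traceless matrices $X$.
\end{lemma}

\begin{proof}
As $\sigma$ has full rank, the real multiples of the differences $\rho-\sigma$ are exactly the traceless Hermitian matrices. A general traceless matrix is $X=H+\mathrm{i}K$ with $H,K$ traceless and Hermitian. By the symmetry of $w$, the number $\Inner{H}{K}_\sigma$ is real, so $\Norm{X}_\sigma^2=\Norm{H}_\sigma^2+\Norm{K}_\sigma^2$. The same identity holds for $\E(X)=\E(H)+\mathrm{i}\E(K)$ at $\E(\sigma)$. Now add the inequalities for $H$ and $K$.
\end{proof}

The second lemma evaluates the norm at a product state.

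\begin{lemma}\label{lem::product}
Let $\alpha=\sum_i s_i\ketbra{i}{i}$ and $\beta$ be full-rank states. Let $X=\sum_{i,j}\ketbra{i}{j}\otimes X_{ij}$ be a matrix on the composite system, and $A$ a matrix on the first system.
\begin{enumerate}[(i)]
\item If $\tr_2X=0$, then
\begin{equation}\label{eqn::pyth}
\Norm{A\otimes\beta+X}^2_{\alpha\otimes\beta}=\Norm{A}^2_\alpha+\Norm{X}^2_{\alpha\otimes\beta}.
\end{equation}
\item If $\kappa=\kappa_{1/2}$, or if $X_{ij}=0$ for all $i\ne j$, then
\begin{equation}\label{eqn::block}
\Norm{X}^2_{\alpha\otimes\beta}=\sum_{i,j}w(s_i,s_j)\,\Norm{X_{ij}}^2_\beta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta=\sum_a t_a\ketbra{a}{a}$.

(i) For any $Y=\sum_{i,j}\ketbra{i}{j}\otimes Y_{ij}$, the homogeneity in \eqref{eqn::w} gives
\[
\Inner{A\otimes\beta}{Y}_{\alpha\otimes\beta}
=\sum_{i,j,a}w(s_it_a,s_jt_a)\,t_a\,\overline{A_{ij}}\,(Y_{ij})_{aa}
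=\Inner{A}{\tr_2Y}_\alpha .
\]
Hence $A\otimes\beta$ is orthogonal to $X$ and has norm $\Norm{A}_\alpha$.

(ii) On the left of \eqref{eqn::block}, the term $\lvert(X_{ij})_{ab}\rvert^2$ has weight $w(s_it_a,s_jt_b)$. On the right it has weight $w(s_i,s_j)\,w(t_a,t_b)$. These weights agree when $\kappa=\kappa_{1/2}$, since then $w(s,t)=(st)^{-1/2}$. They also agree for every $\kappa$ when $i=j$, by \eqref{eqn::w} and $w(s,s)=1/s$.
\end{proof}

\section{Proof of Theorem~\ref{thm::main}}\label{sec::proof}

\noindent{\bf Setting up.} Both sides of \eqref{eqn::main} are unchanged by reordering the factors, so in case (ii) we put the exceptional channel, if any, last. It suffices to treat two channels, assuming that $\kappa=\kappa_{1/2}$ or $\E_1$ is a QC channel, with $\E_2$ arbitrary. The theorem then follows by induction, applying this case to $\E_1$ and $\E_2\otimes\cdots\otimes\E_N$. Write
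\[
\tau_j=\E_j(\sigma_j),\quad \eta_j=\eta_{\chisq}(\E_j,\sigma_j),\quad
\E=\E_1\otimes\E_2,\quad\sigma=\sigma_1\otimes\sigma_2,\quad\tau=\tau_1\otimes\tau_2 .
\]
We use Lemma~\ref{lem::traceless} throughout.

For traceless $A_1$, \eqref{eqn::pyth} gives $\Norm{A_1\otimes\sigma_2}_\sigma=\Norm{A_1}_{\sigma_1}$ and $\Norm{\E(A_1\otimes\sigma_2)}_\tau=\Norm{\E_1(A_1)}_{\tau_1}$. Thus $\eta_{\chisq}(\E,\sigma)\ge\eta_1$. Exchanging the factors gives $\eta_{\chisq}(\E,\sigma)\ge\eta_2$. It remains to prove the upper bound.

\medskip
\noindent{\bf Step (I): Inputs with zero marginal.} Suppose $\tr_2B=0$. Diagonalize $\tau_1=\sum_ip_i\ketbra{i}{i}$, using the basis in \eqref{eqn::qc} if $\E_1$ is a QC channel, and write
\[
C:=(\E_1\otimes\id)(B)=\sum_{i,j}\ketbra{i}{j}\otimes C_{ij},
\qquad\text{so that}\qquad
\E(B)=\sum_{i,j}\ketbra{i}{j}\otimes\E_2(C_{ij}).
\]
Every block $C_{ij}$ is traceless, because $\tr_2C=\E_1(\tr_2B)=0$. If $\E_1$ is a QC channel, then $C_{ij}=0$ for $i\neq j$. So under either hypothesis, \eqref{eqn::block} applies to both $\E(B)$ and $C$, and
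\begin{equation}\label{eqn::key}
\begin{split}
\Norm{\E(B)}_\tau^2
&=\sum_{i,j}w(p_i,p_j)\,\Norm{\E_2(C_{ij})}^2_{\tau_2}
\le\eta_2\sum_{i,j}w(p_i,p_j)\,\Norm{C_{ij}}^2_{\sigma_2}\\
&=\eta_2\,\Norm{C}^2_{\tau_1\otimes\sigma_2}
\le\eta_2\,\Norm{B}^2_\sigma .
\end{split}
\end{equation}
The last inequality is the DPI \eqref{eqn::dpi} for the channel $\E_1\otimes\id$ at $\sigma$.

\medskip
\noindent{\bf Step (II): General inputs.} Let $A$ be traceless. Put $A_1=\tr_2A$ and $B=A-A_1\otimes\sigma_2$, so that $\tr A_1=0$ and $\tr_2B=0$. Then $\E(A)=\E_1(A_1)\otimes\tau_2+\E(B)$, and $\tr_2\E(B)=\E_1(\tr_2B)=0$ because $\E_2$ preserves the trace. Applying \eqref{eqn::pyth} at the output, then \eqref{eqn::key}, and then \eqref{eqn::pyth} at the input, we obtain
\[
\Norm{\E(A)}^2_\tau
=\Norm{\E_1(A_1)}^2_{\tau_1}+\Norm{\E(B)}^2_\tau
\le\eta_1\Norm{A_1}^2_{\sigma_1}+\eta_2\Norm{B}^2_\sigma
\le\max(\eta_1,\eta_2)\,\Norm{A}^2_\sigma .
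\]
Hence $\eta_{\chisq}(\E,\sigma)\le\max(\eta_1,\eta_2)$. \qed

\section{Extension to entanglement-breaking channels}\label{sec::eb}

A channel is \emph{entanglement-breaking} if it can be written as $X\mapsto\sum_{i=1}^m\tr(F_iX)\,\omega_i$, for a POVM $\{F_i\}$ and states $\omega_i$; see \cite{hsr} for equivalent definitions. Such a channel is a measurement followed by a preparation. This is the usual way to reduce product-channel questions to a classical register, as in Shor's additivity theorem \cite{shor}.

\begin{coro}\label{cor::eb}
Let $\kappa\in\Kset$, and let $\E_j$ and $\sigma_j$ be finite-dimensional channels and states such that $\sigma_j$ and $\E_j(\sigma_j)$ have full rank. If all of the $\E_j$, with at most one exception, are entanglement-breaking, then \eqref{eqn::main} holds.
\end{coro}

\begin{proof}
As in \S\ref{sec::proof}, we may assume that $N=2$ and that $\E_1$ is entanglement-breaking. The hypotheses of Theorem~\ref{thm::main} were used only in Step (I). It therefore suffices to show that $\Norm{\E(B)}^2_\tau\le\eta_2\Norm{B}^2_\sigma$ whenever $\tr_2B=0$.

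Discard any zero $F_i$, and factor $\E_1=\mathcal{P}\circ\mathcal{M}$, where
\[
\mathcal{M}(X)=\sum_i\tr(F_iX)\,\ketbra{i}{i},\qquad \mathcal{P}(Z)=\sum_iZ_{ii}\,\omega_i .
\]
Then $\mathcal{M}$ is a QC channel and $\mathcal{M}(\sigma_1)$ has full rank. The DPI for $\mathcal{P}\otimes\id$, followed by \eqref{eqn::key} for $\mathcal{M}\otimes\E_2$, gives
\[
\Norm{\E(B)}^2_\tau\le\Norm{(\mathcal{M}\otimes\E_2)(B)}^2_{\mathcal{M}(\sigma_1)\otimes\tau_2}\le\eta_2\Norm{B}^2_\sigma . \qedhere
\]
\end{proof}

\section{Conclusion and outlook}\label{sec::conclusion}

The two cases of the Cao--Lu theorem hold for the same reason: the weight $w(s_it_a,s_jt_b)$ factors on every block that the first channel can produce. For $\kappa_{1/2}$ it factors on all blocks. For other $\kappa$ it factors on the diagonal blocks, and a QC channel produces no others. No ordering between $\kappa$ and $\kappa_{1/2}$ is involved. In particular, the result for QC channels includes $\kappa_{\min}(x)=2/(1+x)$, for which the comparison method of \cite{caolu} does not apply.

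The argument does not determine whether some $\kappa\ne\kappa_{1/2}$ tensorizes for all channels. For the family $\kappa_\alpha(x)=(x^{-\alpha}+x^{\alpha-1})/2$, tensorization fails when $\alpha$ is close to $0$, and the transition to $\alpha=1/2$ is posed as an open problem in \cite{cao}.

\end{document}
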